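# Short Proofs for Parallel Maximization of Differentially Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give short proofs of the theorem of Qian and Singer that a monotone $\alpha$-differentially submodular function can be maximized under a cardinality constraint to within $1-e^{-\alpha^2}-\epsilon$ with adaptivity $\log_{1+\epsilon/2}(n)$. The original argument bounds the rounds of each filtering loop of their algorithm DASH. We first reprove this guarantee, replacing its central step by one telescoping inequality. We then obtain the same bound on the *total* number of rounds, as the theorem states it. For this we use a single-loop algorithm that samples from exponential weights and whose analysis takes two elementary lemmas. To our knowledge, the best previous bound on the total was $O(\epsilon^{-2}\log n)$, even for submodular functions.

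## 1 Introduction

Statistical tasks such as feature selection and experimental design ask for $k$ out of $n$ elements that maximize a monotone objective. When the objective is submodular, the greedy algorithm gives a $1-1/e$ approximation [NWF78], but it takes $k$ sequential steps. Qian and Singer [QS19] introduced *differential submodularity* to parallelize such tasks beyond the submodular case. Their main theorem states that, for monotone $\alpha$-differentially submodular functions, DASH is $L$-adaptive and has approximation ratio $1-e^{-\alpha^2}-\epsilon$, where
$$L=\log_{1+\epsilon/2}(n).$$

**Known proofs rest on repeated filtering.** Following [BS18], low-adaptivity algorithms fix a threshold, discard the elements that fall below it over $O(\epsilon^{-1}\log n)$ rounds, and start again with a lower threshold [BRS19a, EN19, CQ19, FMZ19, CDK21]. The simplest version we know is adaptive sequencing [BRS19b, BBS20]. These algorithms use on the order of $1/\epsilon$ thresholds, so their round bounds are of order $\epsilon^{-2}\log n$ or more.

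**The original argument counts the rounds of one loop.** The proof in [QS19] bounds by $L$ the passes of one filtering loop, and it requires at least $20L/\epsilon$ such loops in sequence. With these parameters, $L$ cannot be the total number of rounds of DASH. Indeed, for $\alpha=1$ the same algorithm is stated to be $O(\log^2 n)$-adaptive in [BRS19a, Theorem 1]. The theorem thus has two readings, and we give a proof for each.

### 1.1 Differential Submodularity

We write $f_S(A)=f(S\cup A)-f(S)$.

**Definition 1** ([QS19]). For $\alpha\in[0,1]$, a function $f:2^N\to\mathbb R_+$ is *$\alpha$-differentially submodular* if some submodular functions $g,h$ satisfy
$$\alpha h_S(A)\le g_S(A)\le f_S(A)\le h_S(A)\qquad\text{for all }S,A\subseteq N.$$

### 1.2 Main results

Theorem 3 gives the ratio $1-e^{-\alpha^2}-\epsilon$ for DASH itself, with at most $L$ passes per filtering loop. Theorem 4 and Corollary 5 give the same ratio in at most $L$ rounds altogether, for an algorithm we call WEIGHTED-SAMPLING. The corollary holds for every $k$, and it requires neither exact expectations nor knowledge of the optimal value. The two proofs share only Lemma 2 and use no outside results.

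**Conceptual overview.** Filtering keeps track of the elements whose marginal contributions are large at the moment, and it pays a logarithmic price at each new threshold. The greedy recurrence needs less. It is enough to compete, on a weighted average over time, with the *fixed* optimal set. Exponential weights achieve this and pay the logarithmic price once.

**Technical overview.** For DASH, we cover the optimal set by the rejected samples and the discarded elements. All of these have small value, so a long loop is impossible. For WEIGHTED-SAMPLING, we charge the amount by which a round falls short of the greedy rate to the decrease in the logarithm of a total weight. These decreases telescope. Appendix B identifies the ideas taken from earlier work.

**Paper organization.** Section 2 fixes notation, and Section 3 proves the one structural fact we need. Section 4 presents the algorithms and their guarantees. The complete proofs are in Appendices C and D.

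## 2 Preliminaries

The ground set $N$ has $n\ge2$ elements and $1\le k\le n$. Throughout, $f$ is non-negative, monotone and $\alpha$-differentially submodular. Let $O$ be a set of size $k$ of maximum value, and let $\mathrm{OPT}=f(O)$. We assume $\alpha>0$ and $0<\epsilon<1$, since for $\alpha=0$ or $\epsilon\ge1$ the empty set achieves the ratio. For $p,c\in\mathbb R^N$ we write $\langle p,c\rangle=\sum_a p(a)c(a)$.

**Adaptivity.** An algorithm accesses $f$ by value queries, grouped into rounds of polynomial size. The queries of a round may depend only on answers from earlier rounds and on internal randomness. The *adaptivity* is the number of rounds [BS18].

## 3 Differential Submodularity Gives Approximately Diminishing Returns

**Lemma 2.** *For all $S\subseteq S'$ and all $A$,*
$$\alpha f_{S'}(A)\le f_S(A).\tag{1}$$
*Consequently, if $B_j\subseteq S\cup A_1\cup\dots\cup A_{j-1}$ for each $j$, then*
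$$\alpha f_S(A_1\cup\dots\cup A_m)\le\sum_{j=1}^m f_{B_j}(A_j).\tag{2}$$

*Proof.* The submodular function $h$ is monotone, because $h_S(A)\ge f_S(A)\ge0$. Hence
$$\alpha f_{S'}(A)\le\alpha h_{S'}(A)\le\alpha h_S(A)\le f_S(A).$$
For (2), add $A_1,\dots,A_m$ to $S$ in order and apply (1) to each increment. ∎

The functions $g$ and $h$ play no further role.

## 4 The Algorithms

### 4.1 DASH

As in [QS19], the block size $b=k/r$ is an integer, and DASH is given $\mathrm{OPT}$ and exact expectations. Let $\mathcal U(X)$ be the uniform distribution on subsets of $X$ of size $\min\{b,|X|\}$.

> **Algorithm 1: DASH** [QS19]
>
> Start with $S=\emptyset$. Repeat the following $r$ times, then return $S$.
>
> 1. Set $X\leftarrow N$ and $t\leftarrow(1-\epsilon)(\mathrm{OPT}-f(S))$.
> 2. While $\mathbb E_{R\sim\mathcal U(X)}[f_S(R)]<\alpha^2t/r$, remove from $X$ all $a$ with
> $$\mathbb E_{R\sim\mathcal U(X)}[f_{S\cup(R\setminus a)}(a)]<\alpha(1+\epsilon/2)\,t/k.$$
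> 3. Add $R\sim\mathcal U(X)$ to $S$.

**Algorithm overview.** A *pass* is one execution of the body of the while loop, and takes one round. We reset $X$ in each outer iteration, as in [BRS19a]. The pseudocode of [QS19] omits the reset, but its proof relies on it, and the guarantee fails without it (Appendix A).

**Algorithm analysis.** Each pass shrinks $X$ geometrically. Once $X$ fits in a single block, inequality (2) shows that the loop cannot have continued.

**Theorem 3.** *If $r\ge2(L+1)/\epsilon$, then each while loop of DASH makes at most $L$ passes, and*
$$\mathbb E f(S)\ge(1-e^{-\alpha^2}-\epsilon)\,\mathrm{OPT}.$$
*If step 3 takes a block of at least average contribution, the bound holds without the expectation.*

The condition on $r$ covers the range $r\ge20L/\epsilon$ of [QS19]. The proof is in Appendix C.

### 4.2 WEIGHTED-SAMPLING

The second algorithm takes an integer $T\ge2$ and a target value $v>0$. Its parameters are
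$$b=\lfloor k/T\rfloor+1,\quad r=\lfloor k/b\rfloor,\quad \delta=\frac{\alpha^2b}{k},\quad \lambda_i=(1-\delta)^{r-i},\quad \eta=\frac{2T}{3k}.$$
Since $b\le k$, we have $r\ge1$ and $\delta,\lambda_i\in[0,1]$, with $\lambda_r=1$. The algorithm builds sets $\emptyset=S_0\subseteq\dots\subseteq S_r$ and keeps track of
$$D_i=1-\frac{f(S_i)}v,\qquad c_i(a)=\frac{k}{\alpha v}\min_{j\le i}f_{S_j}(a),\qquad X_i=\{a:c_i(a)>1.4\}.$$
Thus $D_i\le1$ is the remaining gap, and $c_i(a)\ge0$ is a rescaled marginal contribution that never increases with $i$.

> **Algorithm 2: WEIGHTED-SAMPLING**
>
> Start with scores $s_0\equiv0$. For $i=1,\dots,r$ do the following, then return $S_r$.
>
> 1. Query $f(S_{i-1})$ and $f(S_{i-1}\cup a)$ for all $a\in N$.
> 2. If $X_{i-1}\neq\emptyset$, let $p_i$ be uniform on $X_{i-1}$ and keep $s_i\equiv0$. Otherwise, for all $a\in N$, set
> $$s_i(a)=s_{i-1}(a)+\eta b\lambda_i\,(c_{i-1}(a)-D_{i-1}),\qquad p_i(a)\propto(c_{i-1}(a)+0.1)\,e^{s_i(a)}.$$
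> 3. Obtain $S_i$ by adding $b$ independent draws from $p_i$ to $S_{i-1}$.

**Algorithm overview.** While some elements have very large marginal contributions, we sample those uniformly. Afterwards we favor elements whose contributions have been large so far. Every sample is kept, and a repeated draw simply adds nothing. The constants $1.4$ and $0.1$ are chosen to match the leading constant in $L$.

**Algorithm analysis.** Lemma 8 gives the greedy recurrence up to a loss term, and Lemma 9 bounds the total loss. Together they yield the following theorem. The proofs are in Appendix D.

**Theorem 4.** *Let $0<v\le\mathrm{OPT}$ and $\Lambda=1+\frac12\ln n+\frac32\ln(15n/k)$. WEIGHTED-SAMPLING makes at most $T-1$ rounds of $n+1$ queries, and returns a set $S$ with $|S|\le k$ and*
$$\mathbb E f(S)\ge\Big(1-e^{-\alpha^2}-\frac{\Lambda+1}{T}\Big)v.$$

Running the algorithm in parallel for several targets gives the round bound exactly as stated in [QS19].

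**Corollary 5.** *Given $k,\alpha,\epsilon$ and $\xi\in(0,1)$, one can find in at most $\log_{1+\epsilon/2}(n)$ rounds in total a set $S$ with $|S|\le k$ such that*
$$f(S)\ge(1-e^{-\alpha^2}-\epsilon)\,\mathrm{OPT},$$
*both in expectation and with probability at least $1-\xi$. The number of queries is polynomial in $n$, $1/\epsilon$ and $\log(1/\xi)$.*

## A Motivational Example

DASH must reset $X$. Take $\alpha=1$, $\epsilon=0.1$ and an additive function with $k/10$ elements of weight $2$ and $9k/10$ elements of weight $1$. Add enough elements of weight $0$ that the first while loop is entered. Its threshold is $1.05\cdot0.9\cdot1.1>1$, so only the elements of weight $2$ survive. Without a reset, no solution of value above $\frac2{11}\mathrm{OPT}$ can then be reached.

## B Relationship to Earlier Proofs

**Diminishing returns.** Inequality (1) says that $f$ has diminishing-returns ratio at least $\alpha$, a known relaxation of submodularity [KSCT18]. For this class, Cui et al. [CXGW22] obtain $1-e^{-\alpha^2}-\epsilon$ with a round bound of order $\epsilon^{-2}\log n$. We quote their result from memory and have not compared its proof with ours.

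**Filtering.** Lemma 6 is the shrinking argument of [BS18, BRS19a, QS19]. The idea of taking the union of the rejected samples also appears in [BRS19a, QS19]. Those two proofs first bound the contribution of $O$ to this union. They then order $O$, select a subset by a second threshold, show that it survives every pass, and bound its value by averaging. Inequality (3) below replaces all of these steps.

**Adaptive sequencing.** The algorithms of [BRS19b, BBS20] nest a filtering loop inside a loop over thresholds, and search each random sequence for a prefix to keep. WEIGHTED-SAMPLING has one loop and a fixed block size, with no threshold schedule, prefix search or estimated expectations. Its uniform rounds are a variant of threshold sampling [FMZ19] at a single threshold. Guessing $\mathrm{OPT}$ in parallel is standard in this literature.

**Online learning.** Streeter and Golovin [SG08] replace greedy choices by no-regret algorithms in the online setting. The total-weight potential is classical [LW94]. Our weights adapt optimistic updates [RS13] and the corrected updates of Steinhardt and Liang [SL14], whose regret depends on how much the payoff of the comparator varies. Our observation is that diminishing returns keep this variation bounded over the entire run. We prove the bound we need directly.

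## C Proof of Theorem 3 for DASH

### C.1 Lemmas for Theorem 3

Fix an outer iteration, and hence $S$ and $t\ge0$. In this appendix, $X_i$ is the set $X$ at the start of pass $i$, so $X_1=N$. These sets are determined by $S$. Let $R_i\sim\mathcal U(X_i)$ and $\mu_i(a)=\mathbb E f_{S\cup(R_i\setminus a)}(a)$.

**Lemma 6.** *If pass $i$ occurs and $|X_i|\ge b$, then $|X_{i+1}|<|X_i|/(1+\epsilon/2)$.*

*Proof.* Add the elements of $R_i$ to $S$ in random order. Given that the $j$-th element is $a$, its predecessors form a uniform $(j-1)$-subset of $X_i\setminus a$. By symmetry, such a subset can be generated by drawing a fresh $R\sim\mathcal U(X_i)$ and choosing $j-1$ random elements of $R\setminus a$. By (1), the conditional expected gain from $a$ is therefore at least $\alpha\mu_i(a)$. Summing over the $b$ positions and keeping only the surviving elements gives
$$\frac{\alpha^2t}{r}>\mathbb E f_S(R_i)\ge\frac{\alpha b}{|X_i|}\sum_{a\in X_{i+1}}\mu_i(a)\ge\frac{\alpha^2t}{r}\,(1+\epsilon/2)\,\frac{|X_{i+1}|}{|X_i|}.\qquad∎$$

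**Lemma 7.** *If $r\ge2(L+1)/\epsilon$, then pass $\rho=\lfloor L\rfloor+1$ does not occur.*

*Proof.* Suppose it does. If $|X_\rho|>b$, Lemma 6 gives $|X_\rho|\le n/(1+\epsilon/2)^{\rho-1}<2$, which is absurd. So $|X_\rho|\le b$ and $R_\rho=X_\rho$.

Each $o\in O\setminus X_\rho$ was removed in some pass $i(o)<\rho$. Apply (2) to $R_1,\dots,R_\rho$ followed by these elements $o$, using the base $S$ for each $R_i$ and the base $S\cup(R_{i(o)}\setminus o)$ for $o$. The union contains $O$, so taking expectations gives
$$\alpha(\mathrm{OPT}-f(S))\le\sum_{i=1}^\rho\mathbb E f_S(R_i)+\sum_{o\in O\setminus X_\rho}\mu_{i(o)}(o)<\frac\rho r\,\alpha^2t+\alpha(1+\epsilon/2)\,t.\tag{3}$$
Since $\rho/r\le\epsilon/2$, the right side is at most $\alpha(1+\epsilon)t=\alpha(1-\epsilon^2)(\mathrm{OPT}-f(S))$, a contradiction. ∎

### C.2 Proof of Theorem 3

By Lemma 7, each loop stops after at most $L$ passes. At that point $\mathbb E f_S(R)\ge\alpha^2t/r$, so step 3 multiplies the expected gap $\mathrm{OPT}-f(S)$ by at most $1-\alpha^2(1-\epsilon)/r$. After $r$ iterations, the expected gap is at most
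$$e^{-\alpha^2(1-\epsilon)}\,\mathrm{OPT}\le(e^{-\alpha^2}+\epsilon)\,\mathrm{OPT}.$$
If each block has at least average contribution, the same recurrence holds for the gap itself. ∎

## D Proof of Theorem 4 for WEIGHTED-SAMPLING

### D.1 Lemmas for Theorem 4

We return to the notation of Section 4.2. Define the *loss* of round $i$ by
$$\ell_i=bD_{i-1}-\langle p_i,c_{i-1}\rangle-(b-1)\langle p_i,c_i\rangle.$$
It compares the greedy rate with the value of the block, where the first draw is valued at the start of the round and the other draws at its end.

**Lemma 8.** $\ \mathbb E D_i\le(1-\delta)\,\mathbb E D_{i-1}+\frac{\alpha^2}k\,\mathbb E\ell_i$.

*Proof.* Let $P$ be the solution just before one of the draws of round $i$. Given the past, this draw has law $p_i$, so its expected gain is $\mathbb E\sum_a p_i(a)f_P(a)$.

For the first draw, $P=S_{i-1}$ and so $f_P(a)\ge\frac{\alpha^2v}{k}c_{i-1}(a)$. For the other draws, $P\subseteq S_i$ in every outcome, so (1) gives $f_P(a)\ge\alpha f_{S_i}(a)\ge\frac{\alpha^2v}{k}c_i(a)$. Summing over the draws and dividing by $v$ gives
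$$\mathbb E[D_{i-1}-D_i]\ge\frac{\alpha^2}k\,\mathbb E[bD_{i-1}-\ell_i].\qquad∎$$

**Lemma 9.** *In every outcome, $\sum_{i=1}^r\lambda_i\ell_i\le k\Lambda/T$.*

*Proof.* The sets $X_i$ decrease, so the uniform rounds are $1,\dots,\sigma$ for some $0\le\sigma\le r$. We use $b-1\le k/T$ and $0\le\lambda_i\le1$ throughout.

*Uniform rounds.* For $i\le\sigma$, let $q_i=|X_i|/|X_{i-1}|$. We have $D_{i-1}\le1\le\langle p_i,c_{i-1}\rangle$ and $\langle p_i,c_i\rangle\ge1.4q_i$, so
$$\ell_i\le(b-1)(1-1.4q_i).$$
For $i=\sigma$, bound the last factor by $1$. For $i<\sigma$ we have $q_i>0$, and the factor is at most $\frac12\ln(1/q_i)$, because $\ln q\le eq-2\le2.8q-2$. The logarithms telescope, so the uniform rounds contribute at most $\frac kT(1+\frac12\ln n)$.

*Weighted rounds.* Suppose $\sigma<r$, and let
$$W_i=\sum_{a\in N}(c_i(a)+0.1)\,e^{s_i(a)}.$$
For $i>\sigma$, let $Z_i$ be the normalizing constant of $p_i$. By Jensen's inequality,
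$$\ln\frac{W_{i-1}}{Z_i}=\ln\langle p_i,e^{s_{i-1}-s_i}\rangle\ge\eta\lambda_i\,b\,\big(D_{i-1}-\langle p_i,c_{i-1}\rangle\big).$$
Also $c_i\le c_{i-1}\le1.4$, so $\ln x\le x-1$ gives
$$\ln\frac{W_i}{Z_i}=\ln\Big\langle p_i,\frac{c_i+0.1}{c_{i-1}+0.1}\Big\rangle\le-\frac23\langle p_i,c_{i-1}-c_i\rangle\le-\eta\lambda_i(b-1)\langle p_i,c_{i-1}-c_i\rangle.$$
Subtracting, we obtain
$$\eta\lambda_i\ell_i\le\ln W_{i-1}-\ln W_i.\tag{4}$$

It remains to bound the two ends of this telescoping sum. At the start, $W_\sigma\le1.5n$. For the end, apply (2) to the elements of $O$, each with the base $S_j$ that attains the minimum in $c_i(o)$:
$$kD_i\le\frac kv f_{S_i}(O)\le\sum_{o\in O}c_i(o).$$
Hence the total score of $O$ never decreases, and $\sum_{o\in O}s_r(o)\ge0$. By $e^x\ge1+x$, we get $W_r\ge0.1k$. Summing (4), the weighted rounds contribute at most
$$\frac1\eta\ln\frac{W_\sigma}{W_r}\le\frac kT\cdot\frac32\ln\frac{15n}k.\qquad∎$$

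### D.2 Proof of Theorem 4

We have $|S_r|\le rb\le k$, and $r\le T-1$ because $b>k/T$. Also $rb\ge k-(b-1)\ge k(1-1/T)$. Unrolling Lemma 8 from $D_0\le1$ and applying Lemma 9 gives
$$\mathbb E D_r\le(1-\delta)^r+\frac{\alpha^2}k\,\mathbb E\sum_{i=1}^r\lambda_i\ell_i\le e^{-\alpha^2(1-1/T)}+\frac\Lambda T\le e^{-\alpha^2}+\frac{\Lambda+1}T.\qquad∎$$

### D.3 Proof of Corollary 5

Let $\theta=1-e^{-\alpha^2}-\epsilon$. We may assume $\theta>0$, and hence $\alpha^2>\epsilon$. If $k<450$, query all sets of size $k$ in one round. Otherwise take $T=\lfloor L\rfloor\ge2$. Since $\epsilon L\ge2\ln n$ and $\frac32\ln30>5$,
$$\Lambda+3=2\ln n+4-\tfrac32\ln(k/15)\le2\ln n-1\le\epsilon T.\tag{5}$$

The first round of WEIGHTED-SAMPLING does not depend on $v$, and it reveals $m=\max_a f(\{a\})$. By monotonicity and (2), $m\le\mathrm{OPT}\le km/\alpha$. If $m=0$ we are done. Otherwise, for each target $v=m(1+1/T)^j$ in this interval, run $\lceil T\ln(1/\xi)\rceil$ independent copies in parallel. Evaluate all outputs in one more round and return the best. This takes at most $T\le L$ rounds. There are $O(T\log(k/\alpha))$ targets, so the number of queries is polynomial.

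One target satisfies $(1-1/T)\mathrm{OPT}\le v\le\mathrm{OPT}$. By Theorem 4 and (5), each copy with this target has
$$\mathbb E f(S)\ge\Big(1-e^{-\alpha^2}-\frac{\Lambda+2}T\Big)\mathrm{OPT}\ge\Big(\theta+\frac1T\Big)\mathrm{OPT}.$$
Since $f(S)\le\mathrm{OPT}$, each such copy reaches $\theta\,\mathrm{OPT}$ with probability at least $1/T$. All of them fail with probability at most $\xi$. ∎

**Remark 10.** The enumeration for bounded $k$ serves only to match the exact value of $L$. With $T=\lceil(2\ln n+9)/\epsilon\rceil$, the inequality $\Lambda+3\le\epsilon T$ holds for every $k$, and no enumeration is needed.
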